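# $\ell_2$ Regularization Can Exponentially Increase the Dimension of Network Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\ell_2$ penalty on the vectors learned by node2vec or LINE acts, in the large graph limit, as a nuclear norm penalty on their Gram kernel. It is therefore expected to lower the dimension of the embedding, and this is known for the squared loss with uniform sampling. In this paper, we determine how badly this can fail for the cross-entropy loss with negative sampling. We construct stochastic block models whose unregularized embedding has dimension at most $r$, but whose regularized embedding is a regular simplex of dimension $\exp(\Omega(\sqrt r))$ over almost the whole range of penalties. We prove that the exponent $1/2$ is optimal: for a fixed penalty and non-vanishing embeddings, the effective dimension is at most $\exp(O(\sqrt r\log r))$. The exact rank obeys no such law. Every finite sequence of positive integers occurs along the regularization path of a nearly constant graphon.

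## 1 Introduction

Methods such as DeepWalk, node2vec and LINE [1–3] represent each vertex $u$ of a network by a vector $\omega_u\in\mathbb R^d$. They repeatedly sample edges and non-edges, and apply a cross-entropy loss to the inner products $\langle\omega_u,\omega_v\rangle$. The dimension $d$ must be chosen in advance, and is costly to tune.

Davison [4] studies these methods when $\|\omega_u\|_2^2$ is penalized with weight $\xi$. For graphs drawn from a graphon, he shows that the learned inner products converge to the minimizer $K_\xi$ of a convex risk with a nuclear norm penalty. One motivation given there is that $\xi$ can be tuned in place of $d$, since nuclear norm penalties favour low rank. Theorem 5 of [4] and its proof confirm this for the squared loss with constant sampling weights. In that case $K_\xi$ soft-thresholds the eigenvalues of the graphon, so
$$\operatorname{rank}K_{\xi'}\le\operatorname{rank}K_\xi\qquad\text{whenever }\xi<\xi'. \tag{1}$$

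Here we ask how much of (1) extends to the loss and samplers which node2vec and LINE use. As rank is sensitive to tiny eigenvalues, we also consider the effective dimension
$$\operatorname{edim}K:=\frac{(\sum_i\mu_i)^2}{\sum_i\mu_i^2}\le\operatorname{rank}K,$$
where the $\mu_i$ are the eigenvalues of $K$. Fix a penalty, and let $D(r)$ be the supremum of $\operatorname{edim}K_\xi$ over block models with $\operatorname{rank}K_0\le r$ whose regularized embeddings stay bounded away from zero in mean square. Our main result is that, for large $r$,
$$c\sqrt r\le\log D(r)\le C\sqrt r\log r. \tag{2}$$
We also show that the rank along the regularization path can follow any prescribed pattern, and that (1) survives up to a constant factor when the embedding vectors and edge weights are bounded. These results are consistent with the theorems of [4], and limit how far they can be extended.

### 1.1 Related works

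**Guarantees for embedding methods:** The population risk was introduced by Davison and Austern [5], and its regularized form in [4]. Community detection guarantees are given in [6]. None of these works compares regularized and unregularized dimensions for the cross-entropy loss. The dimension needed to represent a fixed graph is studied in [7, 8]. The quantity $\operatorname{edim}$ is also called the participation ratio; see [9] for such measures in latent graph models.

**Nuclear norm penalties and regularization paths:** The closest work is that of Bach [10], who shows that trace norm regression can overestimate the rank when an irrepresentable-type condition fails. It concerns vanishing penalties and general designs, and does not quantify the excess. Razin and Cohen [11] give a matrix completion problem in which small norm and small effective rank conflict. Mairal and Yu [12] build Lasso paths with exponentially many pieces by placing variables on separated scales, a device we also use for Theorem 3. Unlike in regression, we cannot choose a design: the sampler is fixed and only the graph varies. Proposition 2 is an analogue of the Lasso sparsity bounds of [13].

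**Codes and rank bounds:** Our main example embeds Reed–Solomon codewords as in Kautz and Singleton [14]. The upper bound combines Gromov's tree approximation [15], the rank bound for perturbed identity matrices [16] and the polynomial method for spherical codes [17]. We prove the forms we need.

## 2 Framework and assumptions of analysis

We consider a sparsified stochastic block model with a finite set of blocks $\mathcal X$, block masses $\pi_x>0$ and edge probabilities $\rho_nW_{xy}$, where $\log(n)/n\ll\rho_n\ll1$.

**Assumption 1.** The matrix $W$ is a multiple of a symmetric matrix $F$ with positive entries and $\sum_y\pi_yF_{xy}=1$ for every $x$.

We call such a pair $(\pi,F)$ a *block model*. Taking $W=F/(2\max F)$ shows that each one is covered by Assumption 1 of [4].

We use random walk sampling or uniform edge sampling (Algorithms 3 and 2 of [4]), with $k$ sampled edges and $l$ negative samples per vertex. By Lemmas 2 and 3 of [4], the population weights of edges and non-edges are $2kF$ and $2k\nu(1-\rho_nW)$, and all vertices receive the same penalty weight. Here $\nu=l(k+1)/k$ for random walks and $\nu=2l$ for edge sampling. Our results hold for any $\nu>1$. Dividing by $2k$, rescaling the penalty and letting $\rho_n\to0$ gives the risk
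$$\mathcal I_\xi[K]=\sum_{x,y}\pi_x\pi_y\big\{F_{xy}\,\varphi(-K_{xy})+\nu\,\varphi(K_{xy})\big\}+\xi\sum_x\pi_xK_{xx},\qquad\varphi(t):=\log(1+e^t).$$

This is strictly convex and coercive. It therefore has a unique minimizer $K_\xi$ over positive semi-definite matrices, which depends continuously on all the weights. In particular the kernels $K_n^*$ of [4] converge to $K_\xi$. Under the hypotheses of Theorem 2 of [4], $K_\xi$ is thus the mean square limit of the learned inner products. Our proofs concern $K_\xi$ alone.

We write $\mathbb E$ for averaging over $\pi\otimes\pi$, $\Pi=\operatorname{diag}(\pi)$, $J$ for an all-ones matrix and $\circ$ for the entrywise product. Scalar functions, including the sigmoid $\sigma$, act entrywise. The eigenvalues of a kernel $K$ are those of $\Pi^{1/2}K\Pi^{1/2}$, so $\operatorname{tr}K=\sum_x\pi_xK_{xx}$ and $\|K\|_2^2=\mathbb EK^2$.

Put $h=\nu+F$. The gradient of $\mathcal I_\xi$ at $K$ is $\Pi Z\Pi$, where $Z:=\nu J-h\circ\sigma(-K)+\xi\Pi^{-1}$. Hence a matrix $K\succeq0$ equals $K_\xi$ if and only if
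$$Z\succeq0\quad\text{and}\quad Z\Pi K=0. \tag{3}$$
The kernel $F$ has eigenvalues at most $1$, so (3) gives $K_\xi=0$ for $\xi\ge1/2$. The relevant penalties are therefore $0<\xi<1/2$.

**Remark 1.** Equal expected degrees only strengthen the examples, since the penalty is then an unweighted nuclear norm. With unigram parameter $1$ they are also no restriction for the upper bounds. If $d_x$ is the relative degree, replace $\pi_x$ by $\pi_xd_x$ and $W_{xy}$ by $W_{xy}/(d_xd_y)$, and measure eigenvalues with the new masses.

## 3 Theoretical results

### 3.1 The effective dimension at a fixed penalty

We begin with the lower bound in (2).

**Theorem 1.** *For every $\delta\in(0,1/4)$ there are $c,C>0$ such that, for all large $r$, there exist a block model with equal masses, an integer $N\ge e^{c\sqrt r}$ and a number $\xi^*\ge1/2-\delta$ with the following properties:*

1. *$\operatorname{rank}K_0\le r$.*
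2. *For $Cr^{-1/2}\le\xi<\xi^*$, the kernel $K_\xi$ has exactly $N-1$ non-zero eigenvalues, all equal, and $\operatorname{tr}K_\xi\ge\xi^*-\xi$.*
3. *For $\xi\ge\xi^*$, $K_\xi=0$.*

See Appendix A for the proof. Every penalty above $Cr^{-1/2}$ thus either destroys the embedding or raises its effective dimension to $N-1$. As the spectrum is flat, no low rank projection retains an appreciable part of it.

Informally, the blocks are the edges of $N$ disjoint complete bipartite graphs, and most network edges join blocks which share an endpoint. Without a penalty, a block is embedded by concatenating short codewords for its two endpoints. This saves dimensions but wastes norm, since neighbours agree in only half of their vectors. With a penalty, it is cheaper to send each bipartite graph to its own vertex of a simplex.

The next result shows that the exponent cannot be improved, however many blocks there are.

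**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every block model with $\operatorname{rank}K_0\le r$, where $r\ge1$. If $\xi>0$ and $\tau:=\operatorname{tr}K_\xi>0$, then*
$$\operatorname{edim}K_\xi\le\frac{\nu^2}{\xi^2}\exp\Big(C\sqrt r\,\log\frac r{\xi\tau}\Big).$$

Fix $\xi\in(0,1/2)$ and $\tau_0\in(0,1/2-\xi)$, and define $D(r)$ using the constraint $\operatorname{tr}K_\xi\ge\tau_0$. Then Theorems 1 and 2 give (2).

Theorem 2 rests on a fact about unregularized embeddings. Let $\mathbb P_F$ be the law $\pi_x\pi_yF_{xy}$ of the blocks at the ends of a random edge, so that $\log F$ is their pointwise mutual information.

**Proposition 1.** *There is an absolute constant $C$ such that, if $r\ge1$, $\operatorname{rank}K_0\le r$ and $0<\epsilon\le1/2$, then*
$$\mathbb P_F\big(\log(1+F/\nu)>C\sqrt r\log(r/\epsilon)\big)\le\epsilon.$$

Up to logarithmic factors, the unregularized dimension is thus at least the square of the pointwise mutual information of a typical edge. Both results are proved in Appendix B.

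### 3.2 The rank along the regularization path

By (3), once $K_\xi$ vanishes it vanishes for all larger penalties. This is the only restriction on the order in which ranks can appear.

**Theorem 3.** *Let $r_0,\dots,r_m$ be positive integers and $\delta\in(0,1/4)$. There exist a block model with $|F_{xy}-1|\le3\delta$ for all $x,y$, and penalties $0=\xi_0<\dots<\xi_m$, such that $\operatorname{rank}K_{\xi_i}=r_i$ for each $i$. These ranks persist under small perturbations of the weights in the risk, and so hold for $K_n^*$ once $n$ is large.*

For example, a one-dimensional embedding can acquire any number of dimensions as the penalty grows, lose them again, and do so as often as we like. The proof, in Appendix C, uses a very small block with a very long embedding vector. Long vectors are necessary, by the following approximate form of (1), proved in Appendix D.

**Proposition 2.** *Let $0\le\xi<\xi'$, let $B$ bound the diagonal entries of $K_\xi$ and $K_{\xi'}$, and put $\Lambda=\cosh^2(B/2)\max h/\min h$. Then*
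$$\operatorname{rank}K_{\xi'}\le\frac{(1+\Lambda)^2}{4\Lambda}\operatorname{rank}K_\xi.$$

## 4 Conclusion

We have shown that, for the cross-entropy loss with negative sampling, the penalty weight is not in general a substitute for the embedding dimension. A fixed penalty can raise the effective dimension from $r$ to $\exp(r^{1/2+o(1)})$, and no further while the embeddings stay bounded away from zero.

There are some limitations. A factor $\log r$ separates the two sides of (2). As in [4], we treat tied embeddings with window length one. Our statements are worst-case results about the population limit, and the examples have many blocks or very unequal ones, so they do not predict behaviour on benchmark networks. It would be useful to find checkable conditions on a graph under which (1) holds.

## A Proof of Theorem 1

Notation introduced in an appendix is local to it.

### A.1 Choosing the parameters

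For $\beta\in(0,1/\nu)$ and $\gamma\in(0,1/2)$, put
$$A=e^{\gamma(e-2)},\qquad\theta_\infty=\frac{\nu+1}{1+A^2+2\beta A},\qquad\mu_\infty=2\beta A\theta_\infty.$$
Taking $\beta$ close to $1/\nu$ and then $\gamma$ small, we can arrange that
$$\theta_\infty(1+e^{-2\gamma})>\nu,\qquad\theta_\infty(1+A^2)<2\nu,\qquad1-2\delta<\mu_\infty<1. \tag{4}$$
Indeed, at $\gamma=0$ we have $2\theta_\infty=(\nu+1)/(1+\beta)\in(\nu,2\nu)$, and $\mu_\infty\uparrow1$ as $\beta\uparrow1/\nu$. Note that (4) implies $\theta_\infty<\nu$.

Choose a prime $q\in[\sqrt r/2,\sqrt r]$, and set
$$s=\lfloor\gamma q\rfloor,\qquad m=\lfloor s/(9\log q)\rfloor,\qquad N=q^m.$$
Limits are as $q\to\infty$. For large $q$ we have $\log N\ge\gamma q/10\ge\gamma\sqrt r/20$.

Let $V$ and $V_0$ be the spaces of polynomials over $\mathbb F_q$ of degree less than $9m$ and $8m$, so $|V|=N^9$ and $|V_0|=N^8$. Let $a(u)$ count the zeros of $u\in V$ in $[s]=\{1,\dots,s\}$. Put
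$$w(u)=\exp\{b(a(u)-s/q)\},\qquad w^\circ=w\,1_{\{u\ne0\}},$$
where $b$ is chosen so that $w(0)=\beta N^9$. Then $b\to1$.

**Lemma 1.** *There are numbers $A_q\to A$ such that, uniformly over cosets $C$ of $V_0$ in $V$ and characters $\psi$ of $V$ which are non-trivial on $V_0$,*
$$\mathbb E_Cw^\circ=A_q+O(N^{-7/2}),\qquad\mathbb E_C[w^\circ\psi]=O(1/q).$$

*Proof.* With $\lambda=e^b-1$, we have
$$e^{ba(u)}=\sum_{T\subseteq[s]}\lambda^{|T|}1[u|_T=0].$$
Let $p(u)$ be the part of this sum with $|T|<4m$. If $u\ne0$ then $a(u)<9m$, so
$$0\le e^{ba(u)}-p(u)\le\lambda^{4m}\binom{a(u)}{4m}(1+\lambda)^{5m}.$$
For $u$ uniform on $C$, its values at any $8m$ points are independent and uniform. The right side therefore has mean at most $e^{O(m)}/(4m)!=N^{-4+o(1)}$, as $\log m\sim\log q$. Also $p(0)\le(1+\lambda s)^{4m}\le N^4$, and $u=0$ has probability at most $N^{-8}$. We may thus replace $w^\circ$ by $e^{-bs/q}p$, with an $L^1(C)$ error of $O(N^{-7/2})$.

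The mean $\mathbb E_Cp=\sum_{j<4m}\binom sj(\lambda/q)^j$ does not depend on $C$, and tends to $e^{\gamma(e-1)}$. This gives the first claim.

For the second, $\psi|_{V_0}$ corresponds to a non-zero linear functional $\ell$ on $V_0$. The average $\mathbb E_C[\psi\,1[u|_T=0]]$ has modulus at most $q^{-|T|}$, and vanishes unless $\ell$ is a combination of the evaluations at $T$. Any $8m$ evaluations are linearly independent on $V_0$, so $\ell$ has at most one such representation with fewer than $4m$ terms. All contributing sets $T$ therefore contain a common point, and their total is at most $(\lambda/q)(1+\lambda/q)^s=O(1/q)$. ∎

### A.2 The model and its unregularized minimizer

The blocks are the elements of the group
$$G=\{(u,v)\in V^2:u-v\in V_0\},\qquad|G|=N^{17},$$
with equal masses. The subgroup $G_0=V_0^2$ has the $N$ cosets $C\times C$.

Every kernel below has the form $f(x-y)$ for an even function $f$, and so has eigenvalues $\widehat f(\chi)=\mathbb E_G[f\chi]$ indexed by the characters of $G$. Writing $S=h\,\sigma(-K)-\nu$, condition (3) becomes
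$$\widehat S(\chi)\le\xi\ \text{ for all }\chi,\quad\text{with equality when }\widehat K(\chi)>0. \tag{5}$$

Let $\Omega$ consist of the characters $e^{2\pi i\,cu(j)/q}$ and $e^{2\pi i\,cv(j)/q}$ for $j\in[s]$ and $c\in\mathbb F_q\setminus\{0\}$. They are distinct, and non-trivial on $G_0$. Define
$$K^\circ(u,v)=b\big(a(u)+a(v)-2s/q\big)=\frac bq\sum_{\chi\in\Omega}\chi(u,v).$$
This kernel is positive semi-definite of rank $2s(q-1)\le r$, and $e^{K^\circ}=w\otimes w$. Next put
$$M=1-\frac{1-N^{-2}}{|G|}\sum_{\chi\notin\Omega}\chi+\varepsilon,$$
where $\varepsilon$ is a function, constant on cosets of $G_0$, which we now choose.

We have $|G|^{-1}\sum_{\chi\notin\Omega}\chi=1_{\{0\}}+O(N^{-16})$. By Lemma 1, for each $C\ne V_0$ there is a unique value $\varepsilon_C=O(N^{-7/2})$ such that
$$\mathbb E_{C\times C}\big[M(1+e^{K^\circ})\big]=1+A_q^2. \tag{6}$$
On $G_0$, set $\varepsilon=-\sum_{C\ne V_0}|\varepsilon_C|=O(N^{-5/2})$. Then $\varepsilon$ is even, $\widehat\varepsilon\le0$, and $\widehat\varepsilon$ vanishes at characters non-trivial on $G_0$. Moreover $M(0)\sim N^{-2}$, and $M=1+O(N^{-5/2})$ elsewhere.

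Set $h=\theta M(1+e^{K^\circ})$ and $F=h-\nu$, with $\theta$ chosen so that $\mathbb E_GF=1$. The origin contributes $O(N^{-2}N^{18}/|G|)=O(1/N)$ to the mean of $h/\theta$. Hence
$$h/\theta=1+w^\circ\otimes w^\circ+\beta N^9\big(1_{\{0\}}\otimes w^\circ+w^\circ\otimes1_{\{0\}}\big)+R,\qquad\mathbb E_G|R|=O(1/N). \tag{7}$$
The third term is supported on $G_0$, and has mean $2\beta\,\mathbb E_{V_0}w^\circ$ over $G$. It follows that $\theta\to\theta_\infty$. Since $K^\circ\ge-2bs/q$ and $h(0)\to\infty$, the first inequality in (4) gives $F>0$. So $F$ is a block model.

For $K=K^\circ$ we have $S=\theta M-\nu$. Its transform vanishes on $\Omega$ and is negative elsewhere, using $\theta<\nu$ at the trivial character. By (5), $K_0=K^\circ$, which proves part 1.

### A.3 The regularized minimizers

For $0\le\tau\le\log q$, let $K^\tau$ equal $\tau$ on $G_0$ and $-\tau/(N-1)$ elsewhere. Its transform is $\tau/(N-1)$ at the $N-1$ non-trivial characters of $G/G_0$, and zero at all others.

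Let $h_0$ be the mean of $h$ on $G_0$, and put $\mu=2\beta A_q\theta$. By (7), $h_0/N=\mu+O(1/N)$. By (6), the mean of $h$ on every other coset is $h_1=\theta(1+A_q^2)$. Define
$$\xi(\tau)=\frac1N\Big\{h_0\,\sigma(-\tau)-h_1\,\sigma\Big(\frac\tau{N-1}\Big)\Big\}=\mu\,\sigma(-\tau)+O(1/N).$$
We check (5) for $K=K^\tau$ and $\xi=\xi(\tau)$, in three cases.

- If $\chi$ is a non-trivial character of $G/G_0$, then $\widehat S(\chi)=\xi(\tau)$.
- If $\chi$ is trivial, then $\widehat S(\chi)=\xi(\tau)+h_1\sigma(\tau/(N-1))-\nu<\xi(\tau)$, by (4).
- Otherwise $\chi$ is the restriction of some $\psi\otimes\psi'$, with at least one factor non-trivial on $V_0$. As $\sigma(-K^\tau)$ is constant on cosets, (7) and Lemma 1 give, for a constant $C_0\ge1$,
$$\widehat S(\chi)=\theta\beta\,\sigma(-\tau)\big(\mathbb E_{V_0}[w^\circ\psi]+\mathbb E_{V_0}[w^\circ\psi']\big)+O(1/q)\le\tfrac12\xi(\tau)+C_0/q.$$

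Thus $K_{\xi(\tau)}=K^\tau$ whenever $\xi(\tau)\ge2C_0/q$. The function $\xi(\tau)$ is strictly decreasing and $1$-Lipschitz. It starts at $\xi^*:=\xi(0)\to\mu_\infty/2>1/2-\delta$, and $\xi(\log q)\le2/q$. Every $\xi\in[2C_0/q,\xi^*)$ is therefore attained, at some $\tau\ge\xi^*-\xi$, which proves part 2. Finally, $K=0$ satisfies (5) at $\xi^*$, and hence at all larger penalties. ∎

## B Proof of Proposition 1 and Theorem 2

### B.1 Consequences of optimality

In Sections B.1–B.3, write $K=K_0=(\langle\eta_x,\eta_y\rangle)$ with $\eta_x\in\mathbb R^r$. Define
$$H=\log(h/\nu)\ge0,\qquad L=\varphi(K)-H.$$
Since $\varphi(K)=L+H$, we have, entrywise,
$$K\le L+H,\qquad\text{and}\qquad K\ge L+H-\log2\ \text{ whenever }L+H\ge\log2. \tag{8}$$

By (3), $J-e^{-L}=Z/\nu$ is the Gram matrix of some vectors $z_x$, necessarily of norm less than $1$. Therefore
$$e^{-L_{xy}}=\tfrac12\|z_x-z_y\|^2+\tfrac12e^{-L_{xx}}+\tfrac12e^{-L_{yy}}\le2.$$
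As $L_{yy}\le\|\eta_y\|^2+\log2$, this gives
$$-\log2\le L_{xy}\le\|\eta_y\|^2+2\log2. \tag{9}$$
By Cauchy–Schwarz it also gives $e^{-L_{x_0x_p}}\le p\sum_{i=1}^pe^{-L_{x_{i-1}x_i}}$ for any chain $x_0,\dots,x_p$. Hence
$$L_{x_0x_p}\ge\min_iL_{x_{i-1}x_i}-2\log p. \tag{10}$$

### B.2 A packing bound

**Lemma 2.** *Let $s\ge1+2\log(2r)$ and $T=20s\sqrt r$. Suppose the blocks $1,\dots,Q$ satisfy $\|\eta_i\|^2\in[a,a+1]$ for some $a$, and that $H_{ij}\le s$ and $\|\eta_i-\eta_j\|^2\ge T$ for $i\ne j$. Then $Q\le5r^{5/2}$.*

*Proof.* Join distinct $i$ and $j$ if $K_{ij}\ge2s$. In that case $L_{ij}\ge s\ge\log8$.

**Step 1: All degrees are less than $2r$.** Suppose not, and restrict all matrices to $2r$ neighbours of one index. By (10), $L_{ij}\ge\log2$ for any two of them. So (8) gives
$$0\le L_{ij}-\log2\le K_{ij}\le L_{ij}+s\qquad(i\ne j).$$
For $i\ne j$, let $U_{ij}$ be the maximum, over paths from $i$ to $j$ through distinct indices of this set, of the least entry of $K$ along the path. By (10),
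$$U_{ij}\ge K_{ij}\ge U_{ij}-s-2\log(2r)-\log2\ge U_{ij}-2s.$$
Set $U_{ii}=a+1-T/2$, which bounds every off-diagonal entry of $K$ and hence of $U$. For $0\le t<U_{ii}$, the relation $U_{ij}>t$ is an equivalence relation. Therefore $U=\int_0^\infty1[U>t]\,dt\succeq0$.

Let $E$ be the off-diagonal part of $K-U$. The diagonal of $K-U$ is at least $T/2-1$, so $v^\top Ev\le-(T/2-1)\|v\|^2$ on $\ker K$, which has dimension at least $r$. Thus $\sqrt r\,(T/2-1)\le\|E\|_F\le4rs$, contradicting the choice of $T$.

**Step 2: Independent sets are small.** We may assume $Q\ge2$, so that $a\ge T/4-1\ge4s\sqrt r$. By Step 1 there is an independent set of size $n\ge Q/(2r)$. The cosines $t_{ij}$ between distinct vectors in it are at most $\beta:=1/(2\sqrt r)$. The polynomial
$$P(t)=(t-\beta)(t+2\beta)^2=t^3+3\beta t^2-4\beta^3$$
is non-positive for $t\le\beta$. The cosine matrix is positive semi-definite of rank at most $r$, so $\sum_{i,j}t_{ij}^3\ge0$ and $\sum_{i,j}t_{ij}^2\ge n^2/r$. Hence
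$$n^2r^{-3/2}\le\sum_{i,j}P(t_{ij})\le nP(1)\le\tfrac52n,$$
and $Q\le2rn\le5r^{5/2}$. ∎

### B.3 Proof of Proposition 1

Comparing $K$ with $0$ gives $\nu\,\mathbb EK_+\le(1+\nu)\log2$. As $\mathbb EK\ge0$, it follows that $\mathbb E|K|\le3$. Let $R=\lceil48r/\epsilon^2\rceil$, and let $p$ be the mass of the blocks with $\|\eta_x\|^2\ge R$. Two i.i.d. unit vectors in $\mathbb R^r$ have mean squared inner product at least $1/r$. So $3\ge Rp^2/r$, and $p\le\epsilon/4$. Set
$$n=25r^5R^2+1,\qquad s=\log(1+4n^2/\epsilon),\qquad T=20s\sqrt r,\qquad H_0=4T+2s+5.$$
Then $s\ge1+2\log(2r)$ and $H_0=O(\sqrt r\log(r/\epsilon))$. Suppose for contradiction that $\mathbb P_F(H>H_0)>\epsilon$.

Condition $\mathbb P_F$ on the event that $H>H_0$ and both squared norms are below $R$. Both marginals of $\mathbb P_F$ equal $\pi$, so this event has probability at least $\epsilon/2$, and the conditional marginals are at most $2\pi/\epsilon$. Draw $n$ independent pairs from the conditional law. For two endpoints from different pairs, $F$ has mean at most $2/\epsilon$, and there are fewer than $2n^2$ such choices. We can therefore fix an outcome in which $H\le s$ between all endpoints from different pairs.

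More than $25r^5$ of the pairs $(x,y)$ share the same values of $\lfloor\|\eta_x\|^2\rfloor$ and $\lfloor\|\eta_y\|^2\rfloor$. Applying Lemma 2 to a maximal separated subset, we cover their first endpoints by at most $5r^{5/2}$ balls of radius $\sqrt T$, and likewise their second endpoints. Two of these pairs, $(x,y)$ and $(x',y')$, then satisfy
$$\|\eta_x-\eta_{x'}\|^2\le4T,\qquad\|\eta_y-\eta_{y'}\|^2\le4T. \tag{11}$$
By (8) and (9),
$$L_{yy'}\ge K_{yy'}-s\ge\|\eta_{y'}\|^2-\tfrac12-2T-s\ge L_{xy'}-2T-s-2.$$
Applying (10) to the chain $x,y',y$ gives $L_{xy}\ge L_{xy'}-2T-s-4$. Since $L_{xy}+H_{xy}\ge\log2$ by (9), both parts of (8) apply, and
$$K_{xy}>L_{xy'}+H_0-2T-s-5\ge K_{xy'}+2T.$$
By symmetry, $K_{x'y'}>K_{x'y}+2T$. Adding these gives $\langle\eta_x-\eta_{x'},\eta_y-\eta_{y'}\rangle>4T$, contradicting (11). ∎

### B.4 Proof of Theorem 2

Now let $K=K_\xi$. Taking the trace of $\Pi Z\Pi K=0$ gives
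$$\xi\tau=\mathbb E[F\sigma(-K)K]-\nu\,\mathbb E[\sigma(K)K].$$
The last expectation is non-negative, as $t\sigma(t)\ge t/2$ and $\mathbb EK\ge0$. Also $t\sigma(-t)\le\min\{|t|,1/e\}$, so $\xi\tau\le1/e$. Apply Proposition 1 with $\epsilon=\xi\tau$, call its threshold $H_0$, and split according to whether $F\le\nu e^{H_0}$. This gives
$$\xi\tau\le\nu e^{H_0}\|K\|_2+\xi\tau/e.$$
Hence $\operatorname{edim}K=\tau^2/\|K\|_2^2\le4\nu^2e^{2H_0}/\xi^2$. The factor $4$ can be absorbed into $C$ because $\log(r/(\xi\tau))\ge1$. ∎

## C Proof of Theorem 3

We first build a model whose minimizers at $\xi_0,\dots,\xi_m$ have rank one, and in which block $j$ has its largest norm at $\xi_j$. We then split block $j$ so that this peak creates $r_j-1$ new dimensions. Small parameters are chosen in the order $\vartheta,\lambda,\varepsilon$.

### C.1 A reduced system

Let $X=\{D,o,0,\dots,m\}$. For $x,x'\in X$, set $F_{xx'}=1-\delta$ if $x=x'$ or $D\in\{x,x'\}$, and $F_{xx'}=1$ otherwise. Put $z=(\nu-1)/2$ and $\zeta=z+1$, and choose $B\ge2$ with $\Sigma:=\sigma(-B)\le\delta/(2\zeta)$.

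For $t\ge0$ and $y=(y_x)_{x\in X\setminus\{D\}}$, define a symmetric matrix $Z(t,y)$ on $X$ by
$$Z_{DD}=\nu+t,\qquad Z_{Dx}=-(1-\delta),\qquad Z_{xx'}=\nu-h_{xx'}\sigma(-y_xy_{x'})\qquad(x,x'\ne D).$$
The matrix $Y=Z(0,\sqrt B\,\mathbf 1)-zJ$ is positive definite. Indeed $Y_{DD}=\zeta$, and the Schur complement of this entry is
$$(2\delta-\delta^2/\zeta-2\zeta\Sigma)J+\delta\Sigma I\succ0.$$

Define $\Psi$ near $\Sigma$ by $\Psi(\sigma(-k))=\sigma(-\sqrt{Bk})$, so that $\Psi(\Sigma)=\Sigma$ and $\Psi'>0$. Using $(\log\sigma')'(k)=-\tanh(k/2)$, we find
$$\frac d{dk}\log\Psi'(\sigma(-k))\Big|_{k=B}=\frac12\Big(\tanh\frac B2-\frac1B\Big)>0.$$
So $\Psi$ is strictly concave near $\Sigma$.

For small $\vartheta>0$ and $0\le i\le m$, put
$$t_i=i\vartheta,\qquad u_i=\frac1{1+i},\qquad P_i=\Sigma-u_i\vartheta/h_{oo}.$$
Let $T_j$ be the tangent line to $\Psi$ at $P_j$. Define positive vectors $y^i=\sqrt B\,\mathbf 1+O(\vartheta)$ by
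$$\sigma\big(-(y_o^i)^2\big)=P_i,\qquad\sigma(-y_j^iy_o^i)=T_j(P_i)\quad(0\le j\le m).$$
Strict concavity gives
$$y_j^j=\sqrt B>y_j^i\qquad(i\ne j). \tag{12}$$

Define a symmetric matrix $Q$ on $X$ as follows. Set $Q_{DD}=Q_{Do}=\vartheta$ and $Q_{oo}=0$. On $\{0,\dots,m\}$, let $Q=\varrho I$ with $\varrho=\lambda_{\min}(Y)/2$. Determine the remaining entries, which are $O(\vartheta)$, from the identity of affine functions of $u$
$$Q_{jo}-uQ_{jD}=h_{jo}\big\{T_j(\Sigma-u\vartheta/h_{oo})-\Sigma\big\}.$$
For small $\vartheta$ we have $\Gamma:=Y-Q\succ0$. By these definitions, the matrix
$$\widehat Z^i:=Z(t_i,y^i)-zJ-\Gamma=Q+Z(t_i,y^i)-Z(0,\sqrt B\,\mathbf 1)$$
annihilates $e_o-u_ie_D$. After deleting row and column $o$, it has diagonal blocks $\vartheta+t_i$ and $\varrho I+O(\vartheta)$, and off-diagonal blocks $O(\vartheta)$. This submatrix is positive definite for small $\vartheta$. Hence $\widehat Z^i\succeq0$, with nullity one.

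### C.2 Realizing the reduced system

Add a set $\mathcal A$ of $p=m+4$ further blocks. For small $\lambda>0$, choose $U\in\mathbb R^{X\times\mathcal A}$ with $U\mathbf 1=0$ and $UU^\top=\lambda\Gamma$. Set
$$F_{X\mathcal A}=J-2U,\qquad F_{\mathcal{AA}}=J-2\lambda(I-J/p).$$
Let $\pi_o=\varepsilon^4$, $\pi_j=\varepsilon^5$ and $\pi_D=\varepsilon^6$, and share the remaining mass equally over $\mathcal A$.

To make the weighted row sums exactly one, add a constant to each row of $F_{X\mathcal A}$, keeping $F$ symmetric, and then adjust the diagonal of $F_{\mathcal{AA}}$. These corrections are $O(\varepsilon^4)$ and smooth in $\varepsilon$. For small $\lambda$ and $\varepsilon$, all entries of $F$ are within $\delta$ of $1$.

Put $\xi_i=\varepsilon^6t_i$. We seek a solution $K=\eta\eta^\top$ of (3) of the form
$$\eta_D=\varepsilon^{-2}\omega_D,\qquad\eta_x=y_x\ \ (x\in X\setminus\{D\}),\qquad\eta_a=\varepsilon^4\omega_a/\pi_a\ \ (a\in\mathcal A).$$
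The equation in (3) reads $Z\omega=0$, where $\omega=(\omega_D,y_o,\varepsilon y_0,\dots,\varepsilon y_m,\omega_{\mathcal A})$. In the region $\omega_D<0<y_x$, the matrix $Z$ extends smoothly to $\varepsilon=0$, where it equals
$$\begin{pmatrix}Z(t_i,y)&zJ+U\\zJ+U^\top&zJ+\lambda(I-J/p)\end{pmatrix}.$$
The lower right block is positive definite, and its Schur complement is $Z(t_i,y)-zJ-\Gamma$. So at $\varepsilon=0$ there is a solution with $y=y^i$ and $\omega_D=-u_iy_o^i$, at which $Z\succeq0$ has nullity one.

This solution is non-degenerate. At $\varepsilon=0$ the rows in $\mathcal A\cup\{D\}$ are linear, and determine $\omega_{\mathcal A}$ and $\omega_D$ as multiples of $y_o$. Each remaining row then takes the form
$$y_o\{\mathrm{const}_x-h_{xo}\sigma(-y_xy_o)\}=0.$$
At the solution, these equations have a triangular Jacobian with non-zero diagonal.

The implicit function theorem now gives a nearby solution $\eta^i$ for small $\varepsilon>0$. Its matrix $Z$ is singular and close to a positive semi-definite matrix of nullity one, so is itself such a matrix. By (3), $K_{\xi_i}=\eta^i(\eta^i)^\top$.

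### C.3 Splitting the blocks

Choose distinct $a_0,\dots,a_m\in\mathcal A$. Writing $a=a_j$ and $\eta=\eta^i$, define for $c\ge0$
$$N_j^i(c)=\delta\begin{pmatrix}\sigma(-\eta_j^2)&c\,\sigma(-\eta_j\eta_a)\\c\,\sigma(-\eta_j\eta_a)&\sigma(-\eta_a^2)\end{pmatrix}+r_j\xi_i\begin{pmatrix}1/\pi_j&0\\0&1/\pi_a\end{pmatrix}.$$
This matrix is positive definite for $c$ below a threshold $c_j^i$, has nullity one at the threshold, and is indefinite above it. As $\varepsilon\to0$,
$$c_j^i\to\big\{2\sigma\big(-(y_j^i)^2\big)\big\}^{1/2}<1.$$
By (12), we can fix $\varepsilon$ so that $c_j^j<1$, and $c_j^j<c_j^i$ for all $i\ne j$.

For each $j$, split both $j$ and $a_j$ into $r_j$ copies of equal mass. Copies inherit the entries of $F$, with one change. For $x,x'\in\{j,a_j\}$, we subtract
$$\delta\,c_j^{\,1[x\ne x']}\big(1[k=k']-1/r_j\big)$$
from the entry between copy $k$ of $x$ and copy $k'$ of $x'$, where $c_j\in(0,1)$ is a parameter. Row sums are unchanged, and $|F-1|\le3\delta$. A kernel lifted from the unsplit model has the same risk as before.

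Decompose $\mathbb R^{\mathcal X}$ into the space $\mathcal V$ of vectors constant on copies, and the spaces $\mathcal V_j=\mathbb R^2\otimes\mathbf 1^\perp$ of vectors supported on the copies of $j$ and $a_j$ and summing to zero on each. For the lift of $\eta^i(\eta^i)^\top$, the matrix $Z$ is block diagonal. On $\mathcal V$ it is congruent to the unsplit $Z$, and on $\mathcal V_j$ it equals $N_j^i(c_j)\otimes I_{r_j-1}$. If $c_j=c_j^j$ for every $j$, this lift is therefore optimal at $\xi_i$, and $Z$ has nullity $r_i$.

Now increase every $c_j$ slightly, and let $K$ be the new minimizer at $\xi_i$. By continuity its matrix $Z$ has nullity at most $r_i$, so $\operatorname{rank}K\le r_i$.

By uniqueness, $K$ is invariant under permuting the copies of $j$ and $a_j$ simultaneously. It is thus block diagonal, and its rank on $\mathcal V_j$ is a multiple of $r_j-1$. By continuity, $K$ is non-zero on $\mathcal V$, and it vanishes on $\mathcal V_j$ for $j\ne i$, where $Z$ remains positive definite. Suppose that $r_i>1$ and $K$ also vanishes on $\mathcal V_i$. Then $K$ is a lift, and must be the best lift, namely that of $\eta^i(\eta^i)^\top$. This violates (3), because $N_i^i(c_i)$ is indefinite. Hence $\operatorname{rank}K=r_i$.

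Finally, we have shown that $\operatorname{rank}K+\operatorname{rank}Z=|\mathcal X|$. Neither rank can fall under a small perturbation of the weights, and complementary slackness prevents their sum from rising. Both ranks therefore persist. ∎

## D Proof of Proposition 2

Write $K,Z,r$ and $K',Z',r'$ for the minimizers, the matrices in (3) and the ranks at $\xi$ and $\xi'$. We may assume $r'>0$. View all kernels as operators on $L^2(\pi)$, and put
$$t=\xi'-\xi,\qquad\Delta=K-K',\qquad E=h\circ\big(\sigma(K)-\sigma(K')\big)=Z-Z'+t\,\mathrm{Id}.$$
On the range of $K'$ the quadratic form of $E$ is at least $t$, so $\|E\|_2\ge t\sqrt{r'}$ and $\Delta\ne0$. As $\Delta$ has at most $r$ positive eigenvalues,
$$\langle E,\Delta\rangle=-\langle Z,K'\rangle-\langle Z',K\rangle+t\operatorname{tr}\Delta\le t\sqrt r\,\|\Delta\|_2.$$

By the mean value theorem, $E=w\circ\Delta$, where the entries of $w$ lie in $[w_0,\Lambda w_0]$ for some $w_0>0$. Averaging $(w-w_0)(\Lambda w_0-w)\Delta^2\ge0$ gives the Kantorovich inequality
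$$(1+\Lambda)w_0\langle E,\Delta\rangle\ge\|E\|_2^2+\Lambda w_0^2\|\Delta\|_2^2\ge2\sqrt\Lambda\,w_0\|E\|_2\|\Delta\|_2.$$
Combining the three bounds gives $2\sqrt{\Lambda r'}\le(1+\Lambda)\sqrt r$. ∎
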